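\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Almost cubic phases in the Hegselmann-Krause dynamics]{Almost cubic phases, and a cubic bound up to reawakenings, in the multi-dimensional Hegselmann-Krause dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ agents following the Hegselmann-Krause dynamics in Euclidean space. The standard slow examples keep their receptivity graph for only $O(n^2)$ steps at a time. We show that, in a dimension depending only on $\epsilon>0$, an unfrozen system can keep the same graph for $\Omega(n^{3-\epsilon})$ steps, and that in no dimension can it do so for $\Omega(n^3)$ steps. More generally, $L$ distinct opinions suffice for $\Omega(Ln^{2-\epsilon})$ steps whenever $C(\epsilon)\le L\le n$. Conversely, in every dimension there are only $O(Ln^2)$ steps at which no cluster is isolated, and the system freezes in $O(n^3)$ steps provided that isolated clusters are reawakened $O(n)$ times in total. Under this proviso the cubic order is sharp.
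\end{abstract}

\maketitle

\section{Introduction}

In the bounded confidence model of Hegselmann and Krause \cite{Kr,HK}, or HK-model, each of $n$ agents holds an opinion $x_t(i)\in\mathbb R^k$ at time $t=0,1,\dots$, and all opinions are revised simultaneously by the rule
\begin{equation}\label{eq:update}
x_{t+1}(i)=\frac1{|\mathcal N_t(i)|}\sum_{j\in\mathcal N_t(i)}x_t(j),\qquad
\mathcal N_t(i)=\{j:|x_t(j)-x_t(i)|\le1\}.
\end{equation}
Distances are Euclidean. The \emph{receptivity graph} $G_t$ joins $i$ to every member of $\mathcal N_t(i)$, itself included. A \emph{cluster} is the set of all agents holding some one opinion, and it is \emph{isolated} if it is a connected component of $G_t$. The system is \emph{frozen} once all clusters are isolated. We write $T$ for the first time at which this happens, and $f_k(n)$ for the largest possible value of $T$.

On the line, the order of $f_1(n)$ is now known. The bound $O(n^3)$ was proved in \cite{BBCN} and \cite{MT}. Wedin and Hegarty \cite{WH}, building on a four-cluster example of Kurz \cite{Ku}, showed that two heavy clusters joined by a chain need $\Omega(n^2)$ steps, and Ye and Goel \cite{YG} have recently reached $\Omega(n^3)$. For $k\ge2$, the best published upper bound is Martinsson's $O(n^4)$ \cite{M}, and it is conjectured in \cite{YG} that the truth is again cubic.

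We take up two observations made in \cite{WH}. The first is that a dumbbell ought to be slow because the random walk on it mixes slowly. That walk needs about $n^3$ steps, but the HK-dynamics follow it for only about $n^2$. The reason is geometric. A heavy cluster is tied to the chain through an agent at distance about $1/n$ from it. The next agent must see this one without seeing the cluster, and is therefore confined to a shell of width about $1/n$. A tiny contraction of the chain pushes it out of the shell, and the graph changes. The construction in \cite{YG} compensates for the contraction by creating a new edge every $\Theta(n^2)$ steps. The regular polygon of \cite{BBCN} also keeps its graph for $\Theta(n^2)$ steps. This leaves the question of whether the HK-dynamics can follow a single Markov chain for anything like cubic time.

The second observation, made in a footnote of \cite{WH}, is that an isolated agent on the line never meets anyone again, whereas in the plane it may. One would like to know whether this is the only obstacle to extending the cubic upper bound.

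\begin{definition}
A \emph{phase} is an interval of times $t<T$ on which $G_t$ is constant. We denote by $\varphi_k(n)$ the greatest length of a phase for at most $n$ agents in $\mathbb R^k$. A \emph{reawakening} at time $t$ is a cluster which is isolated at time $t$ and has a neighbour outside itself at time $t+1$.
\end{definition}

Our first result answers the first question.

\begin{theorem}\label{thm:lower}
For each integer $J\ge1$ there is $c>0$ with the following property. Whenever $1/c\le L\le n$, there is a configuration in $\mathbb R^{4J+2}$, with at most $n$ agents and at most $L$ clusters, whose receptivity graph is connected, is not complete, and stays the same for
\[
0\le t\le c\,L\,n^{2-1/J}.
\]
In particular, $\varphi_{4J+2}(n)=\Omega(n^{3-1/J})$.
\end{theorem}

We attach heavy clusters to chains as in \cite{Ku,WH}, and close up the chains into large polygons, as in \cite{BBCN}. The new idea is to let the heavy clusters regulate one another. To first order, a heavy cluster which moves at right angles to its own chain does not disturb its own shell, but it does stretch other chains running in the direction of its motion. With enough directions available, these motions can be chosen so that all the critical distances are constant up to an error of order $J$ in rescaled time.

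The next result shows that Theorem \ref{thm:lower} is sharp up to the factor $n^{1/J}$, for every $L$, even if the graph is allowed to change while remaining connected. It also answers the second question.

\begin{theorem}\label{thm:upper}
Consider $n$ agents in any dimension, whose initial opinions form $L$ clusters and have diameter $D$. Put $\Delta=\min\{L,1+D\}$.
\begin{itemize}
\item[(i)] For every $p\ge0$, the number of times $t<T$ at which at most $p$ clusters are isolated is $O(n^2(\Delta+p^2))$.
\item[(ii)] If there are $A$ reawakenings in total, then $T=O(n^2(\Delta+A))$.
\end{itemize}
The implied constants are absolute.
\end{theorem}

Thus the bound conjectured in \cite{YG} holds for every evolution with $O(n)$ reawakenings, however often its other components split and rejoin. It also holds if only $O(\sqrt n)$ clusters are isolated at any one time. The example in \cite{YG} lies on a line and so has no reawakenings. Hence, in each dimension, the worst freezing time among evolutions without reawakenings is $\Theta(n^3)$.

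For a bounded number of clusters, part (i) with $p=L$ gives $T=O(n^2)$. Kurz's example takes linear time, but Theorem \ref{thm:lower} shows that no exponent below $2$ is valid for all fixed $L$.

Finally, some loss in Theorem \ref{thm:lower} is unavoidable. A system which takes cubic time must change its graph an unbounded number of times.

\begin{theorem}\label{thm:phase}
Uniformly in $k$, we have $\varphi_k(n)=O(n^3\log\log n/\log n)$.
\end{theorem}

The three theorems are proved in the next three sections, which are independent of one another. We end this one with some terminology. Given a graph whose vertices are clusters of sizes $w_i$, with a loop at each vertex, we regard the edge $ij$ as a conductance $w_iw_j$. The rule \eqref{eq:update} on this graph is then $x\mapsto Px$, where $P$ is the transition matrix of the associated random walk. The currents are the ``tensions'' of \cite{YG}. We call $x$ \emph{harmonic} at $i$ if $(Px)(i)=x(i)$.

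\section{Proof of Theorem \ref{thm:lower}}

Fix $J$, put $d=2J+1$, and identify $\mathbb R^{4J+2}$ with $\mathbb C^d$, keeping the real inner product. Implied constants in this section depend only on $J$. We first study a continuous-time system of springs, the \emph{skeleton}, and afterwards replace its springs by chains of agents.

Let $e_0,\dots,e_{d-1}$ be the standard basis. For $j\in\mathbb Z/2d\mathbb Z$ define $u_j$ and $p_j$ by
\[
u_j=e_j,\quad u_{j+d}=-e_j\quad(0\le j<d),\qquad p_0=0,\quad p_{j+1}=p_j+2u_j.
\]
The $p_j$ are distinct and form a cycle in the cube $\{0,2\}^d$. Given $\gamma>0$ and $\theta\in\mathbb R$, put $\lambda=2+1/\gamma$. For $0\le j<d$, let $R_j$ be the isometry which replaces the coordinate $z_j$ by $e^{i\theta}z_j+\lambda$, and let $R_{j+d}=R_j^{-1}$. These maps generate an abelian group $\Gamma$. If $\theta=0$, then $R_j$ is translation by $\lambda u_j$ and $\Gamma\cong\mathbb Z^d$. If $\theta=2\pi/q$ for an integer $q\ge2$, then the $R_j$ are rotations and $\Gamma\cong(\mathbb Z/q\mathbb Z)^d$.

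The skeleton has one \emph{bead} and one \emph{junction} for each pair $(g,j)\in\Gamma\times\mathbb Z/2d\mathbb Z$. Its edges are as follows.
\begin{itemize}
\item \emph{Short edges}, of conductance $1$, join bead $(g,j)$ to junctions $(g,j)$ and $(g,j+1)$.
\item A \emph{long edge}, of conductance $\gamma$, joins junction $(g,j+1)$ to junction $(gR_j,j)$.
\end{itemize}
We place bead $(g,j)$ at $g(h_j)$ and junction $(g,j)$ at $g(y_j)$, and draw the edges as straight segments. The junctions are to be in equilibrium, while the beads move under the pull of their two edges:
\begin{gather}
h_{j-1}+h_j-2y_j+\gamma(R_{j-1}y_{j-1}-y_j)+\gamma(R_j^{-1}y_{j+1}-y_j)=0,\label{eq:junction}\\
\frac{dh_j}{ds}=y_j+y_{j+1}-2h_j.\label{eq:bead}
\end{gather}

\begin{lemma}\label{lem:flat}
There is $\eta\in(0,1/2)$ such that, if $\gamma$, $|\theta|$ and $|\beta-1|$ are at most $\eta$, then \eqref{eq:junction}--\eqref{eq:bead} has a solution which satisfies, for all $j$ and $0\le s\le1$,
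\begin{gather}
|y_j-p_j|\le10^{-3},\qquad |h_j-p_j-u_j|\le10^{-3},\label{eq:close}\\
|y_{j+1}-h_j|=\beta+O(s^J),\qquad |y_j-h_j|=\beta+O(s^J).\label{eq:flat}
\end{gather}
\end{lemma}

\begin{proof}
Since $\gamma\lambda=1+2\gamma$, the coefficients of \eqref{eq:junction} extend smoothly to a neighbourhood of $(\gamma,\theta)=(0,0)$. At that point the equation reads
\[
2y_j=h_{j-1}+h_j+u_{j-1}-u_j.
\]
For small $\gamma$ and $\theta$ it therefore determines $y$ as an affine function of $h$, and \eqref{eq:bead} becomes an affine differential equation depending smoothly on the parameters. Let $F(h(0),\gamma,\theta)\in\mathbb R^{4dJ}$ list the derivatives of orders $0,\dots,J-1$, at $s=0$, of the $4d$ functions $|y_{j+1}-h_j|^2$ and $|y_j-h_j|^2$.

Take $\gamma=\theta=0$ and write $h_j=p_j+u_j+\xi_j$. Then
\[
y_{j+1}-h_j=u_j+\frac{\xi_{j+1}-\xi_j}2,\qquad
h_j-y_j=u_j+\frac{\xi_j-\xi_{j-1}}2,\qquad
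\frac{d\xi_j}{ds}=\frac{\xi_{j-1}-2\xi_j+\xi_{j+1}}2.
\]
So $\xi=0$ is a stationary solution, in which $y_j=p_j$ and all short edges have length $1$. We claim that the differential of $F$ with respect to $h(0)$ is surjective there.

The first variations of the two squared lengths at bead $j$ are $\pm\ip{u_j}{\xi_{j\pm1}-\xi_j}$. Their $r$-th derivatives at $s=0$ have the form
\begin{equation}\label{eq:triangular}
\pm2^{-r}\ip{u_j}{\xi_{j\pm(r+1)}(0)}+\big(\text{a combination of the }\ip{u_j}{\xi_i(0)}\text{ with }|i-j|\le r\big).
\end{equation}
The numbers $\ip{u_j}{\xi_i(0)}$, over all $j$ and all $i$ with $|i-j|\le J$, can be prescribed independently. Indeed, $u_j$ is orthogonal to every other $u_{j'}$ except $u_{j+d}$, and the intervals of radius $J$ about $j$ and $j+d$ are disjoint. For each $j$ we can thus give the expressions \eqref{eq:triangular} arbitrary values, successively for $r=0,\dots,J-1$. This proves surjectivity.

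By the implicit function theorem, for $(\gamma,\theta,\beta)$ near $(0,0,1)$ there is an initial condition for which each squared length has the same derivatives of order less than $J$ as the constant $\beta^2$. Moreover, it tends to the stationary one as $(\gamma,\theta,\beta)\to(0,0,1)$. Continuity gives \eqref{eq:close}, and Taylor's theorem gives \eqref{eq:flat} with a uniform constant.
\end{proof}

\begin{lemma}\label{lem:geometry}
There are integers $M\ge2/\eta$ and $q\ge2\pi/\eta$ such that, if $1/M\le\gamma\le2/M$, $\theta=2\pi/q$ and \eqref{eq:close} holds, then:
\begin{itemize}
\item[(a)] short and long edges have lengths within one percent of $1$ and $1/\gamma$, respectively;
\item[(b)] two edges meet at an angle of at least $89^\circ$ at a junction, and at least $179^\circ$ at a bead;
\item[(c)] two edges without a common end are at distance at least $1/2$.
\end{itemize}
\end{lemma}

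\begin{proof}
Fix any $M\ge2/\eta$. Suppose first that $\theta=0$, $y_j=p_j$ and $h_j=p_j+u_j$. The edges then have lengths exactly $1$ and $1/\gamma$, and they subdivide the lines $g(p_j)+\mathbb Ru_j$. Lines with indices $j$ and $j+d$ are disjoint. Two non-parallel lines can only meet at a point with all coordinates in $\{0,2\}+\lambda\mathbb Z$, and such a point is a junction of both lines. Distinct junctions have distinct positions. Hence edges meet only at common ends, and the angles are $90^\circ$ or $180^\circ$, the latter always at a bead. Two disjoint edges are axis-parallel, so their projections on some axis are disjoint. The ends of these projections lie in $\{0,1,2\}+\lambda\mathbb Z$, so the edges are at distance at least $1$.

Now let $\theta=2\pi/q$. By symmetry it suffices to compare the edges indexed by the identity with those indexed by $g=\prod_{j<d}R_j^{c_j}$, where $|c_j|\le q/2$. The latter lie within a distance of $g(0)$ which is bounded independently of $q$. The $j$-th coordinate of $g(0)$ has modulus
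\[
\lambda\,\frac{|\sin(\pi c_j/q)|}{\sin(\pi/q)}\ge\frac2\pi\lambda|c_j|,
\]
so only a bounded set of exponents $(c_j)$ needs to be examined. For these, $g$ converges to the corresponding translation as $q\to\infty$, uniformly on bounded sets and in $\gamma\in[1/M,2/M]$. For large $q$, all the vertices concerned are therefore within $2\cdot10^{-3}$ of their positions in the previous paragraph. This implies (a)--(c).
\end{proof}

Fix these $M$ and $q$, so that the skeleton is a finite graph of size $O(1)$. Let $N_0$ be a large constant, and let $N$ and $m$ be integers with
\begin{equation}\label{eq:range}
N_0\le N\le m/N_0.
\end{equation}
We build a graph $G$ of clusters as follows.
\begin{itemize}
\item Each bead becomes a triangle, consisting of a \emph{heavy} cluster of size $m$ and two \emph{links} of size $3$, one for each of its short edges.
\item Each junction becomes a cluster of size $4$.
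\item Each short edge becomes a path of $N+1$ edges from its link to its junction, and each long edge becomes a path of $MN$ edges. The inner vertices of these paths are clusters of size $4$.
\end{itemize}
The cluster of size $4$ next to a link is called its \emph{tip}. Below, $H$ denotes a heavy cluster, $f,f'$ its links, and $b$ the tip of $f$. There are $O(N)$ clusters and $O(m)$ agents. Put
\[
\ell=\frac{3N}4+1,\qquad \gamma=\frac{4\ell}{3MN}\in\Big[\frac1M,\frac2M\Big],\qquad \beta=1-\frac2m.
\]
A short path has resistance $1/12+N/16=\ell/12$ and a long one has resistance $MN/16=\ell/(12\gamma)$. These are in the same ratio as in the skeleton.

\begin{lemma}\label{lem:walk}
Let $\tau(i)$ be the expected time for the random walk on $G$, started at $i$, to reach a heavy cluster. Then $\tau=O(1)$ at links, $\tau=O(N)$ at tips, and $\tau=O(N^2)$ everywhere.
\end{lemma}

\begin{proof}
We use the standard dictionary between walks and networks \cite[Chapters 9 and 10]{LPW}. Ground the heavy clusters, and let $v(i,j)=v(j,i)$ be the voltage at $i$ when a unit current enters at $j$. Then $\tau(i)=\sum_j\mu_jv(i,j)$, where $j$ runs over the clusters which are not heavy and $\mu_j$ is the total conductance at $j$, loop included. By the maximum principle $v(i,j)\le\min\{v(i,i),v(j,j)\}$. The effective resistance $v(i,i)$ is $O(1/m)$ at a link, $O(1)$ at a tip and $O(N)$ everywhere. There are $O(1)$ links, each with $\mu_j=O(m)$, and they contribute $O(1)$ to the sum. The other $O(N)$ clusters have $\mu_j=O(1)$, and contribute $O(Nv(i,i))$.
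\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
To a vector $h=(h_j)$ of size $O(1)$ we associate two placements of $G$. In both, the heavy cluster $(g,j)$ is at $\ell g(h_j)$. The placement $\bar x[h]$ is harmonic at all other clusters. In the placement $\hat x[h]$, the links coincide with their heavy cluster, junction $(g,j)$ is at $\ell g(y_j)$ with $y$ given by \eqref{eq:junction}, and each path is straight, with edge lengths proportional to resistances. By \eqref{eq:junction}, $\hat x$ is harmonic at all clusters of size $4$. Note that $\hat x(b)-\hat x(f)=E_f[h]$, where $E_f[h]$ is the short edge of the skeleton belonging to $f$, directed away from the bead. The other edge vectors of that path equal $\frac34E_f[h]$.

\medskip\noindent{\sc Claim 1:} We have $\bar x=\hat x+O(1/m)$, and
\begin{align}
\bar x(b)-\bar x(f)&=E_f[h]+O\big(1/(mN)\big),\label{eq:tip}\\
\bar x(f)-\bar x(H)&=\tfrac4m\big(\bar x(b)-\bar x(f)\big)+O(m^{-2}).\label{eq:link}
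\end{align}

By the maximum principle $\bar x=O(N)$. The current along each path is constant, so each edge of a path has length $O(1)$. Harmonicity at $f$ says that
\[
m(\bar x(f)-\bar x(H))=4(\bar x(b)-\bar x(f))+3(\bar x(f')-\bar x(f)).
\]
Subtracting the same equation for $f'$ gives $\bar x(f')-\bar x(f)=O(1/m)$, and \eqref{eq:link} follows. Thus $\bar x-\hat x$ is $O(1/m)$ at the links. It is harmonic at the clusters of size $4$, so it is $O(1/m)$ everywhere, and its increments along a path are $O(1/(mN))$. This proves Claim 1.

\medskip
Let $h(s)$ be the solution given by Lemma \ref{lem:flat}. Our configuration is $x_0=\bar x[h(0)]$. Define $x_t=P^tx_0$, where $P$ is the transition matrix of $G$. Averaging commutes with affine maps, so the symmetry under $\Gamma$ persists: at time $t$ the heavy cluster $(g,j)$ is at $\ell g(h^t_j)$, for some $h^t$. We have $h^t=O(1)$, since all positions stay in the initial convex hull. Write $x_t=\bar x[h^t]+r_t$ and $s=12t/(\ell m^2)$.

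\medskip\noindent{\sc Claim 2:} For all $t$ and $i$ we have $r_t(i)=O(\tau(i)/m^2)$. If $s\le1$, then $h^t=h(s)+O(s/m)$.

\medskip
In the first step only the heavy clusters move, and by \eqref{eq:link} they move by $O(m^{-2})$. As $P$ is stochastic, $x_{t+1}-x_t=P^t(x_1-x_0)=O(m^{-2})$ for all $t$. By the maximum principle, $\bar x[h^{t+1}]-\bar x[h^t]=O(m^{-2})$ as well. Now $r_0=0$, and $r_t$ vanishes at the heavy clusters. At the other clusters,
\[
r_{t+1}=Pr_t+\bar x[h^t]-\bar x[h^{t+1}],\qquad \tau=P\tau+1.
\]
The first assertion follows by induction on $t$. In particular $r_t(f)=O(m^{-2})$, by Lemma \ref{lem:walk}. Together with Claim 1, this gives
\[
x_{t+1}(H)-x_t(H)=\frac{3\big(x_t(f)+x_t(f')-2x_t(H)\big)}{m+6}
=\frac{12}{m^2}\Big(E_f[h^t]+E_{f'}[h^t]+O(1/m)\Big).
\]
So $h^t$ follows Euler's scheme for \eqref{eq:bead}, with step $12/(\ell m^2)$ and an error $O(1/m)$ in the right-hand side. The second assertion follows from Gr\"onwall's inequality.

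\medskip\noindent{\sc Claim 3:} If $N_0$ is large enough and $s\le m^{-1/J}/N_0$, then the receptivity graph of $x_t$ is $G$.

\medskip
We begin with the critical distances. By \eqref{eq:flat}, \eqref{eq:tip}, Claim 2 and Lemma \ref{lem:walk},
\[
|x_t(b)-x_t(f)|=1-\frac2m+O\Big(s^J+\frac sm+\frac1{mN}+\frac N{m^2}\Big).
\]
By \eqref{eq:range} the error is $O(1/(N_0m))$, which we may assume is at most $1/(2m)$. Hence $b$ sees $f$. By Claim 2, relation \eqref{eq:link} also holds for $x_t$, so
\[
|x_t(b)-x_t(H)|\ge\Big(1+\frac4m\Big)\Big(1-\frac5{2m}\Big)-O(m^{-2})>1.
\]
By \eqref{eq:link} and Lemma \ref{lem:geometry}(b), the vectors $x_t(b)-x_t(H)$ and $x_t(f')-x_t(H)$ make an obtuse angle, so $b$ does not see $f'$ either. The clusters $H,f,f'$ are within $O(1/m)$ of one another.

For all the remaining pairs it is enough to know that
\[
x_t=\hat x[h(s)]+O\Big(\frac1m+\frac{sN}m+\frac{N^2}{m^2}\Big)=\hat x[h(s)]+O(1/N_0).
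\]
Apply Lemma \ref{lem:geometry} to $\hat x[h(s)]$. Consecutive clusters of size $4$ on a path are between $0.74$ and $0.76$ apart, and non-consecutive clusters on a path are more than $1.4$ apart. Two points on different segments from a common end, each at least $0.74$ from that end, are at distance at least $0.74\sqrt{2-2\cos89^\circ}>1.03$. Points on segments without a common end are at least $\ell/2$ apart. This covers all remaining pairs, and proves Claim 3.

\medskip
By induction on $t$, the sequence $x_t$ obeys \eqref{eq:update} and has graph $G$ for all $t\le\ell m^{2-1/J}/(12N_0)$. Finally, take $m=\lfloor c_1n\rfloor$ and $N=\lfloor c_2L\rfloor$, with $c_1$ small and then $c_2$ much smaller. For $L\le n$ exceeding a suitable constant, \eqref{eq:range} holds and there are at most $n$ agents and at most $L$ clusters.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We first consider one step of the dynamics. Write $x_i$ and $x_i'$ for the opinion of agent $i$ before and after the step, and $d_i=|\mathcal N(i)|$. A sum without a subscript runs over all ordered pairs $(i,j)$ with $j\in\mathcal N(i)$, including $i=j$. Put
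\[
a=\sum|x_i-x_j|^2,\qquad V=\sum|x_j-x_i'|^2=\sum\big(|x_j|^2-|x_i'|^2\big).
\]
The quantity $a$ is the \emph{active energy} of \cite{M}. Its value at time $t$ is denoted $a_t$.

\begin{lemma}\label{lem:variance}
We have $a\le24V$.
\end{lemma}

\begin{proof}
Let $\sigma_i^2$ be the average of $|x_l-x_i'|^2$ over $l\in\mathcal N(i)$. By Markov's inequality, the set $K_i$ of those $l\in\mathcal N(i)$ with $|x_l-x_i'|\le\sqrt2\sigma_i$ has more than $d_i/2$ elements. We claim that any two neighbours satisfy
\[
|x_i-x_j|\le|x_i-x_j'|+|x_j-x_i'|+\sqrt2\sigma_i+\sqrt2\sigma_j.
\]
By symmetry we may assume that $d_j\ge d_i$. If $|x_i-x_j'|+\sqrt2\sigma_j>1$, there is nothing to prove. Otherwise $K_j\subseteq\mathcal N(i)$, so $K_j$ meets $K_i$. Then $|x_i'-x_j'|\le\sqrt2(\sigma_i+\sigma_j)$, and the claim follows. By the Cauchy-Schwarz inequality,
\[
|x_i-x_j|^2\le6\big(|x_i-x_j'|^2+|x_j-x_i'|^2+\sigma_i^2+\sigma_j^2\big),
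\]
and each of the four terms in the bracket sums to $V$.
\end{proof}

It is well known that $\sum_{i,j}\max\{0,1-|x_i-x_j|^2\}$ is non-decreasing in time, see \cite{RMF,M}. We shall weight each pair according to the position of its midpoint.

\begin{lemma}\label{lem:energy}
There is an absolute constant $C$ such that $\sum_{t\ge0}a_t\le Cn^2(1+D)^2$.
\end{lemma}

\begin{proof}
Take one of the initial opinions as the origin, so that all opinions have norm at most $D$ at all times. For a pair $(i,j)$ write
\[
e=x_i-x_j,\qquad c=\tfrac12(x_i+x_j),\qquad u=(x_i'-x_i)+(x_j'-x_j),\qquad b=|e'|^2-|e|^2,
\]
where primes refer to the next time. Put $\delta=\sum|u|^2$ and $q_{ij}=\ip{x_i'-x_j}{x_i'-x_i}$. Expanding, we find that
\[
2(q_{ij}+q_{ji})=b+|u|^2,\qquad q_{ij}-q_{ji}=\ip{e'}{u}.
\]
The update rule gives $\sum_{j\in\mathcal N(i)}q_{ij}=0$, so $\sum(\phi_iq_{ij}+\phi_jq_{ji})=0$ for any numbers $\phi_i$. The choices $\phi_i=1$ and $\phi_i=|x_i|^2$ yield
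\begin{equation}\label{eq:identities}
\sum b=-\delta,\qquad
\sum\big(|c|^2+\tfrac14|e|^2\big)\big(b+|u|^2\big)=-2\sum\ip ce\ip{e'}u.
\end{equation}
Here we used $|c|^2+\frac14|e|^2=\frac12(|x_i|^2+|x_j|^2)$. The same relation shows that $\sum(|c|^2-|c'|^2)=V-\delta/4$.

Let $\Lambda=301D^2+1$ and define
\[
F(e,c)=(1-|e|^2)\big(\Lambda-|c|^2-\tfrac18(1+|e|^2)\big),\qquad
W=\sum_{i,j=1}^n\max\{0,F(e,c)\}.
\]
The second factor of $F$ is always positive. Hence $0\le W\le\Lambda n^2$, $W=\sum F(e,c)$ and $W'\ge\sum F(e',c')$. Moreover,
\[
F(e',c')-F(e,c)=-\Lambda b+(1-|e'|^2)(|c|^2-|c'|^2)+\big(|c|^2+\tfrac14|e|^2\big)b+\tfrac18b^2.
\]
For neighbours we have $|e|\le1$, $|e'|\le3$ and $\big||c|^2-|c'|^2\big|\le D|u|$. Summing and using \eqref{eq:identities}, we obtain
\[
W'-W\ge V+\big(\Lambda-\tfrac14-D^2\big)\delta-5D\sum|e'||u|.
\]
Since $\sum|e'|^2=a-\delta\le a$, the last term has size at most $5D\sqrt{a\delta}\le a/48+300D^2\delta$. By Lemma \ref{lem:variance}, $W'-W\ge a/48$. It remains to sum over time.
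\end{proof}

The bound in Lemma \ref{lem:energy} is quadratic in the diameter, and we need one which is linear. To get it we track the extent of the part of the system that is still moving. Call a family $\mathcal F$ of disjoint nonempty sets of agents \emph{admissible at time $t$} if each member is a union of components of $G_t$ and every agent not covered lies in an isolated cluster. Its \emph{cost} at time $t$ is
\[
\kappa_t(\mathcal F)=\sum_{S\in\mathcal F}\big(1+\diam x_t(S)\big).
\]
Let $\Psi_t$ be the least cost of an admissible family, and let $\Psi_t^*$ be the least cost of one which covers all agents. Considering the family of all components, and the family with a single member, we see that $\Psi_0\le\Psi_0^*\le\Delta$. Let $A(s,r)$ be the number of reawakenings at times in $[s,r)$.

\begin{lemma}\label{lem:cover}
For $s\le r$ we have
\begin{gather}
\Psi_r\le\Psi_s+A(s,r),\qquad \sum_{t=s}^ra_t\le Cn^2\big(\Psi_s+A(s,r)\big)^2,\label{eq:psi}\\
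\Psi_r^*\le\Psi_s^*,\qquad \sum_{t=s}^ra_t\le Cn^2(\Psi_s^*)^2.\label{eq:psistar}
\end{gather}
\end{lemma}

\begin{proof}
We construct, by induction on $r$, a family $\mathcal F$ which is admissible at all times in $[s,r]$ and satisfies $\kappa_s(\mathcal F)\le\Psi_s+A(s,r)$. Note that the cost is measured at time $s$. For $r=s$ take an optimal family.

To pass from $r$ to $r+1$, observe that the uncovered clusters have been isolated, and hence at rest, since time $s$. Add each of them which is reawakened at time $r$ as a new member, at cost $1$. Every member $S$ has now evolved on its own since time $s$, so $x_{r+1}(S)$ lies in the convex hull of $x_s(S)$. If an edge of $G_{r+1}$ joins two members $S$ and $S'$, these hulls are within distance $1$, and so
\[
1+\diam x_s(S\cup S')\le(1+\diam x_s(S))+(1+\diam x_s(S')).
\]
We may therefore unite such members, without raising the cost, until no such edge remains. This completes the induction.

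The first inequality in \eqref{eq:psi} follows from $\kappa_r(\mathcal F)\le\kappa_s(\mathcal F)$. The second follows by applying Lemma \ref{lem:energy} to each member, as a separate system started at time $s$. If we begin with a family covering all agents, then no members are ever added, and we get \eqref{eq:psistar}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If some component of $G_t$ is complete but is not a cluster, then the number of clusters drops in the next step. This happens fewer than $n$ times. Call the other times $t<T$ \emph{regular}.

At a regular time, each component which is not a cluster has some graph diameter $h\ge2$. As in \cite{M}, two consecutive edges of a shortest path have squared lengths adding up to more than $1/2$. Since edges are counted twice, the component contributes at least $\lfloor h/2\rfloor\ge(1+h)/4$ to $a_t$. Its Euclidean diameter is at most $h$. So at a regular time with at most $p$ isolated clusters,
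\begin{equation}\label{eq:regular}
a_t\ge1,\qquad \Psi_t\le4a_t,\qquad \Psi_t^*\le4a_t+p.
\end{equation}

(i) We count these times. Let $R$ run through those of $\Delta,\Delta/2,\Delta/4,\dots$ which are at least $4p$. If $R/2<\Psi_t^*\le R$, then $a_t\ge R/16$. Applying \eqref{eq:psistar} from the first such time, we see that there are at most $16Cn^2R$ of them. The total over $R$ is at most $32Cn^2\Delta$. At all remaining times $\Psi_t^*<4p$ and $a_t\ge1$, so there are at most $16Cn^2p^2$ of those.

(ii) We divide $[0,T)$ into consecutive intervals. An interval starting at $s<T$ is $[s,r)$, where $r>s$ is the first time at which
\[
\Psi_r\le\Psi_s/2\qquad\text{or}\qquad A(s,r)\ge\Psi_s.
\]
Such an $r\le T$ exists because $\Psi_T=0$. By \eqref{eq:psi}, the sum of $a_t$ over $[s,r)$ is at most $4Cn^2\Psi_s^2$. By \eqref{eq:regular}, each regular time in it has $a_t\ge\Psi_s/8$. Hence the interval contains at most $32Cn^2\Psi_s$ regular times.

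On the other hand, $\Psi_t+2A(t,T)$ decreases by at least $\Psi_s/2$ between $t=s$ and $t=r$. This is clear under the first stopping condition, and follows from \eqref{eq:psi} under the second. So the numbers $\Psi_s$, over all the intervals, add up to at most $2(\Delta+2A)$. We conclude that $T\le n+64Cn^2(\Delta+2A)$.
\end{proof}

\section{Proof of Theorem \ref{thm:phase}}

The idea is that a very long phase must contain a thin shell like those in Section 2, and that an analytic function cannot stay in so thin a shell for so long.

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Let $n$ be large, and suppose that $G_t=G_0$ for $0\le t\le U<T$. Put $K=\max\{2,n^3/U\}$. We must show that $K=\Omega(\log n/\log\log n)$, so we may assume that $K\le\log n$. Some component is not complete. We discard the others and translate so that $|x_0(i)|\le n$ for all $i$.

Let $d_i=|\mathcal N_0(i)|$ and $Q=\sum_id_i\le n^2$. The transition matrix $P$ on the agents is self-adjoint for the norm $\|x\|^2=\sum_id_i|x(i)|^2$. Its diagonal entries are at least $1/n$, so its spectrum lies in $[-1+2/n,1]$. On the half-plane $\operatorname{Re}z>1/4$, define the holomorphic function $X(z)=|P|^{zU}x_0$, with the convention $0^{zU}=0$. Then $X(t/U)=x_t$ for even $t\in[U/2,U]$.

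For an eigenvalue $\mu$ and $y\ge n^2/4$ we have $(1-\mu)|\mu|^y=O(1/y)$. For negative $\mu$ this holds because $|\mu|^y\le e^{-2y/n}\le e^{-\sqrt y}$. Since $\|x_0\|\le n\sqrt Q$, it follows that
\begin{equation}\label{eq:force}
S(z):=\sum_i\Big|\sum_{j\in\mathcal N_0(i)}(X_i-X_j)\Big|\le\sqrt Q\,\|(I-P)X\|
=O\Big(\frac Q{n^2}\cdot\frac K{\operatorname{Re}z}\Big).
\end{equation}
If $w$ neighbours of $j$ are located at $X_i$, then
\begin{equation}\label{eq:cut}
w|X_i-X_j|\le S(z).
\end{equation}
To see this, regard $\mathbb C^k$ as a real space and take a half-space with normal $X_i-X_j$ which contains $X_i$ but not $X_j$. Add the normal components of the inner sums in \eqref{eq:force} over the agents in this half-space. The internal edges cancel, and all crossing edges contribute with the same sign.

Fix an even $t\in[U/2,U]$. Some edge is longer than $1/2$, so \eqref{eq:force} and \eqref{eq:cut} give $Q=\Omega(n^2/K)$. Hence some agent $i$ has $d_i=\Omega(n/K)$. Let $\Pi$ be the nearest-point projection onto the ball of radius $2$ about $x_t(i)$. Summation by parts gives
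\[
\sum_{\{j,l\}\in G_0}\ip{\Pi x_t(j)-\Pi x_t(l)}{x_t(j)-x_t(l)}\le2S(t/U)=O(K).
\]
Every term is non-negative, and an edge inside the ball contributes its squared length. So all but $O(K)$ neighbours of $i$ have no edge longer than $1/2$. Any two such agents are within $1/2$ of $i$, hence adjacent, hence within $1/2$ of each other, and hence have the same neighbourhood. As the graph is constant, they belong to one cluster $H$, of size $\Omega(n/K)$, at all times from $1$ onwards.

By \eqref{eq:cut}, every neighbour of $H$ is within $O(K^2/n)$ of it at all even times in $[U/2,U]$. Since the graph is connected and not complete, there is therefore an agent $b$ at graph distance two from $H$, and at all these times
\[
1<|x_t(b)-x_t(H)|\le1+O(K^2/n).
\]
Let $g(z)$ be the sum of the squares of the $k$ complex coordinates of $X_b(z)-X_H(z)$. It is holomorphic, and $g(z)=O(K^2/(\operatorname{Re}z)^2)$ by \eqref{eq:force} and \eqref{eq:cut}. Cauchy's estimate gives $g'=O(K^2)$ on $[1/2,1]$, so $g-1=O(K^2/n)$ on this whole segment. On the other hand, $|g(z_0)|\le1/2$ at $z_0=C_1K$, for a large constant $C_1$.

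Let $\omega$ be the harmonic measure of the segment, seen from $z_0$, in the half-plane slit along it. Then $\omega=\Omega(1/K)$, as one sees by comparison with $\log|(z+\frac14)/(z-\frac34)|$ outside the circle $|z-\frac34|=\frac13$. The two-constants theorem \cite[Section 4.3]{R} says that a holomorphic function which is bounded by $B$ in the half-plane, and by $B/n$ on the segment, is bounded by $Bn^{-\omega}$ at $z_0$. Applied to $g-1$, it gives $1/2\le O(K^2)\,n^{-\omega}$. Hence $\log n=O(K\log K)$, as required.
\end{proof}

\begin{remark}
Theorems \ref{thm:lower} and \ref{thm:phase} show that $\sup_k\varphi_k(n)$ is $n^{3-o(1)}$ but $o(n^3)$. Our construction imposes $2J$ conditions on each heavy cluster and meets them by adjusting positions, which is why its dimension grows with $J$. We do not know whether $\varphi_k(n)=n^{3-o(1)}$ for some fixed $k$. Nor does Theorem \ref{thm:upper} decide the conjecture of \cite{YG}. It shows that, for large $K$, any evolution lasting $Kn^3$ steps has $\Omega(Kn)$ reawakenings, and has $\Omega(\sqrt{Kn})$ isolated clusters for at least half of its duration.
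\end{remark}

\end{document}
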